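# Before the Lock: Optimal Accuracy-Preserving Stopping in LLM Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

A $B$-call plurality vote can be stopped once no continuation can change its winner. Under iid calls this takes about $B/(1+m)$ calls, where $m$ is the margin between the two likeliest answers. We ask how early a rule can stop if it need not reproduce the vote, but must find the modal answer at least as often under every response law. With a cap of $B$ calls, nothing is gained beyond the handling of ties. With one call in reserve, the optimal stopping time is $(1+o(1))B/(1+m^\star)$, where the *effective margin* $m^\star$ is given by a variational formula. One rule attains this time at every law with a unique mode, and its accuracy guarantee is exact at every budget. No larger reserve improves the limit. We show that $m^\star>m$ exactly when at least three answers have positive probability. With $K$ answers, the largest possible saving at small margin $m$ has order $m^{1/(K-1)}$, whereas locking saves order $m$. The usual lower bound, which considers only laws with a different unique mode, is not tight here: laws with tied modes impose further constraints.

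## 1 Introduction

Self-consistency samples $B$ responses from a language model and returns the most frequent answer (Wang et al., 2023). Li and Li (2026) stop this vote as soon as its winner is *locked*, meaning that no remaining votes can displace it. They prove that locking asymptotically saves a fraction $m/(1+m)$ of the calls, and that no rule can stop earlier while preserving the output on every continuation.

A user may care only about preserving accuracy. Suppose three answers have probabilities $(1/2,1/4,1/4)$. After $2B/3$ calls the counts are near $(B/3,B/6,B/6)$, so all three can still win, and locking waits until about $4B/5$. Stopping at $2B/3$ adds errors, which must be repaid under every law that could have produced those counts. This raises the following question.

> *How few calls can a rule use if, whatever the response law, it must return the modal answer at least as often as the $B$-call vote?*

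We determine the answer to first order in $B$. In the example it is $2B/3$, so the saving rises from one fifth to one third. The paper makes three contributions.

- **When locking cannot be improved.** A rule must wait for the lock, up to ties, if it is capped at $B$ calls. The same holds without a cap if it must preserve accuracy even when the correct answer is not the mode (Proposition 2.2).
- **The optimal stopping time.** We prove a lower bound of $(1-o(1))B/(1+m^\star)$ for all rules with the guarantee. We attain it with a rule capped at $B+1$ calls (Theorem 3.2).
- **Dependence on the wrong answers.** The optimal saving depends on the whole answer distribution. Without abstentions, it is determined up to factors depending on $K$ by ratios of successive gaps to the mode (Theorem 4.1).

## 2 Safe Stopping

### 2.1 Votes, Laws, and Rules

Let $\mathcal U$ be a known set of $K\ge2$ answers. Calls $Z_1,Z_2,\ldots$ are iid on $\mathcal U\cup\{\bot\}$, where the abstention $\bot$ uses a call and casts no vote. Let $V_N$ be the count vector of the first $N$ calls, and let $S_N\subseteq\mathcal U$ be the set of answers with the largest count.

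A tie priority $\kappa$ is drawn uniformly at random, independently of the calls. The plurality winner $W_N$ is the member of $S_N$ with highest priority. This convention also applies when every call abstains.

For a law $p$, let $M(p)\subseteq\mathcal U$ be its set of most probable answers, or *modes*. We call $p$ *positive* if all $K+1$ symbols have positive probability. For the true law $q$, write $q_1\ge\cdots\ge q_K$ for the sorted answer probabilities, with $q_3=0$ if $K=2$. Its margin is $m=q_1-q_2$.

The lock time $\tau_B$ is the first $N\le B$ such that
$$V_N(W_N)-V_N(a)\ge B-N+\mathbf 1\{\kappa(a)>\kappa(W_N)\}\qquad\text{for all answers }a\ne W_N .$$
We use two facts from Li and Li (2026, Corollary 5.1 and Theorem 5.3). First, $W_{\tau_B}=W_B$. Second, if $m>0$ then $\tau_B/B\to1/(1+m)$ almost surely.

A *rule* consists of a possibly randomized stopping time $T$, almost surely finite under every law, and an output $Y\in\mathcal U$ chosen at time $T$. It is not told the law.

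**Definition 2.1 (Safety).** A rule is *$B$-safe* if $\Pr_p(Y=a)\ge\Pr_p(W_B=a)$ for every law $p$ with a unique mode $a$.

Thus a safe rule loses no accuracy on any item whose correct answer is the unique mode. Locking is safe.

### 2.2 Two Settings in Which Locking Is Optimal

**Proposition 2.2 (No earlier stop).** *Let $B\ge2$, and suppose a rule satisfies one of the following conditions.*

*(i) $\Pr_p(Y=a)\ge\Pr_p(W_B=a)$ for every law $p$ and every answer $a$.*

*(ii) It is $B$-safe and $T\le B$.*

*Then, almost surely on $\{T<B\}$, we have $V_T(Y)-V_T(a)\ge B-T$ for all answers $a\ne Y$. In particular, $T\ge\tau_{B-1}$.*

Part (i) allows unboundedly many calls, so the iid assumption alone does not help. An improvement requires both targeting the mode and sometimes making call $B+1$ (proof: Appendix B).

## 3 The Optimal Safe Stopping Time

### 3.1 The Effective Margin

Let $p$ be positive with $j=|M(p)|<K$. Let $x$ be the probability of each mode, and let $y$ be the largest probability of a nonmodal answer. Define
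$$J(p)=-\log\Bigl(1-jx-y+(j+1)\,x^{j/(j+1)}y^{1/(j+1)}\Bigr). \tag{1}$$
This is positive by the AM–GM inequality. It is the Chernoff exponent for a nonmodal answer to catch all $j$ modes at once. For $j=1$ it is the familiar error exponent of plurality, $-\log(1-(\sqrt x-\sqrt y)^2)$.

**Definition 3.1 (Effective margin).** Let $q$ have a unique mode $w$. An *alternative* to $q$ is a positive law $p$ with $w\notin M(p)$. The effective margin is defined by
$$1+m^\star(q)=\inf_{p\text{ alternative to }q}\frac{\mathrm{KL}(q\|p)}{J(p)}. \tag{2}$$

Safety mentions only laws with a unique mode, but (2) includes laws with several. By a limiting argument, a safe rule must return each tied mode at least as often as plurality does. It therefore cannot return a nonmodal answer more often than plurality does.

### 3.2 One Reserve Call Attains the Optimum

Let $\hat q=V_N/N$ be the empirical law, with margin $\hat m$ and third-largest answer frequency $\hat q_3$. Up to ties, locking occurs when $N\ge B/(1+\hat m)$. Our rule replaces this margin by the effective one.

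Call a count vector of total $1\le N\le B$ a *trigger* if $\hat m>0$, $\hat q_3>0$, and
$$N\ \ge\ \frac{B}{1+m^\star(\hat q)}+\frac{10K\log(B+1)}{\hat q_3\,\hat m^2}. \tag{3}$$
Let $T_B^\star$ be the earlier of the first trigger time and $\tau_{B+1}$. The rule stops at $T_B^\star$ and returns the current plurality winner. It makes at most $B+1$ calls, and makes the last only if the top two counts after $B$ calls differ by at most one.

**Theorem 3.2 (Safe stopping-time law).** *Let $q$ have a unique mode.*

*(i) For every $0<t<1/(1+m^\star(q))$ there are $c,C>0$ such that, for all $B$, every $B$-safe rule satisfies $\Pr_q(T\le tB)\le Ce^{-cB}$. No cap is assumed.*

*(ii) The rule $T_B^\star$ is $B$-safe for every $B\ge1$.*

*(iii) Under $q$, almost surely and in expectation,*
$$\frac{T_B^\star}{B}\longrightarrow\frac1{1+m^\star(q)} .$$

The main step is (ii). Call $B+1$ gains accuracy when the mode is tied for the lead after $B$ calls, and this gain must pay for all early errors. The gain can vanish as the law approaches a tie, so an error-exponent comparison is insufficient. We pair each early error with a correction obtained by swapping two labels. The net loss then vanishes with the relevant probability gap. We compare it with the gain at a nearby law in which all nearly modal answers are exactly tied (proofs: Appendix C).

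## 4 Wrong Answers Determine the Saving

The optimal saving fraction is $m^\star/(1+m^\star)$. To describe it, put $g_i=q_1-q_i$ and $m_j=g_2+\cdots+g_{j+1}$, so that $m_1=m$.

**Theorem 4.1 (Size of the effective margin).** *Let $q$ have a unique mode.*

*(i) We have*
$$m+\frac{q_3m^2}{3}\ \le\ m^\star(q)\ \le\ \min_{1\le j<K}\Bigl(m_j+j\sum_{i>j+1}q_i\Bigr)\ \le\ 1 .$$
*Hence $m^\star(q)>m$ if and only if $q_3>0$.*

*(ii) Suppose $K\ge3$ and $q_\bot=0$. Put $g_{K+1}=1$, $\rho_j=g_{j+1}/g_{j+2}$, and $\rho=\min_{1\le j<K}\rho_j$. Then*
$$\frac{\rho}{4K^2}\ \le\ m^\star(q)\ \le\ 9K^3\rho .$$

The $\rho_j$ have product $m$, so $\rho\le m^{1/(K-1)}$. Equality holds for the gaps $g_i=m^{(K+1-i)/(K-1)}$, $2\le i\le K$, which define a law when $m$ is small. Among laws without abstentions and with margin $m\to0$, the largest optimal saving is therefore $\Theta_K(m^{1/(K-1)})$. Already with three answers, it exceeds the saving from locking by an unbounded factor.

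**Proposition 4.2 (Exact values).** *Let $q_\bot=0$.*

*(i) If $K\ge3$, $q_2=\cdots=q_K$ and $0<m\le1/(4K^3)$, then $m^\star(q)=(K-1)m$. Restricting (2) to alternatives with a unique mode would give a margin of at least $1/(4K^2)$, which is strictly larger.*

*(ii) If $K=3$ and $q=(1/2,1/4,1/4)$, then $m^\star(q)=1/2$.*

Part (i) shows that tied alternatives are essential. Without them, the lower bound would leave room for a constant saving as $m\to0$, although the true saving tends to zero (proofs: Appendix D).

**Scope.** The results assume iid calls, a known finite answer set, and a random tie priority. Safety holds at every budget, but optimality is asymptotic with $K$ and $q$ fixed. The correction in (3) is conservative: at $(1/2,1/4,1/4)$, the rule as written overtakes locking only at budgets of order $10^5$. We claim no saving at small budgets.

## 5 Conclusion

Preserving the accuracy of a vote on its mode can cost a constant fraction less than preserving its output. This requires one reserve call and at least three answers of positive probability. The optimal stopping time then follows the lock-time law with the effective margin in place of the modal margin.

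## A Related Work

**Curtailment and locking.** Bechhofer and Kulkarni (1984) curtail multinomial selection while preserving the probability of correct selection at every law. Li and Li (2026) develop locking for LLM voting and derive its limiting time. To our knowledge, $B/(1+m)$ was the best first-order stopping time known under the guarantee of Definition 2.1. Brown et al. (1979) and Eisenberg and Ghosh (1980) study when fixed-sample tests can be improved sequentially, and our two-answer case belongs to that tradition. Proposition 2.2(ii) rests on the classical optimality of the natural selection rule (Bahadur and Goodman, 1952). Part (i) uses the observation, familiar from Bernoulli factories, that one stopping sequence forces a monomial lower bound on an output probability (Keane and O'Brien, 1994).

**Statistical stopping.** Posterior and agreement rules save many calls in practice (Aggarwal et al., 2023; Huang et al., 2026; Alon et al., 2026). Sequential certificates control the error in identifying the mode at a prescribed level (Jain et al., 2022; Ota et al., 2026). Our error constraint instead varies with the unknown law. The change of measure in Theorem 3.2(i) is standard (Kaufmann et al., 2016). The additional ingredients are the tied-law exponents and a matching rule with no slack in accuracy.

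**Uniform dominance in bandits.** Uniform allocation cannot be dominated in error exponent with two Bernoulli arms (Wang et al., 2024), but it can with three or more Gaussian arms (Imbens et al., 2025). Theorem 4.1(i) has a similar threshold. Those gains come from reallocating samples among arms. Here only stopping is controlled, and error probabilities are compared exactly.

## B Proof of Proposition 2.2

Suppose the rule has positive probability of stopping with output $w$ after some sequence of length $N<B$ with counts $v$. Fix an answer $a\ne w$. We show that $v(w)-v(a)\ge B-N$.

*(i)* Both output distributions sum to one, so they are equal. Give $w$ probability $\varepsilon^2$, give every symbol outside $\{a,w\}$ probability $\varepsilon$, and give $a$ the rest. As $\varepsilon\to0$, a sequence of length $n$ with counts $u$ has probability $\Theta(\varepsilon^{n+u(w)-u(a)})$. Hence
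$$\Pr(W_B=w)=O(\varepsilon^B),\qquad \Pr(Y=w)=\Omega(\varepsilon^{N+v(w)-v(a)}).$$
Equality of these probabilities gives the claim.

*(ii)* For each answer $b$, let $p^b$ give $b$ probability $2/(K+2)$ and every other symbol probability $1/(K+2)$. Let $\phi(b\mid\mathbf z)$ be the probability of output $b$ on the length-$B$ sequence $\mathbf z$. Then
$$\sum_b\Pr\nolimits_{p^b}(Y=b)=(K+2)^{-B}\sum_{\mathbf z}\sum_b\phi(b\mid\mathbf z)\,2^{V_B(b)} .$$
Plurality maximizes every inner sum. A safe rule must therefore also do so, which forces $Y\in S_B$ on every sequence. Extending the stopping sequence by $B-N$ votes for $a$ gives the claim.

Finally, a lead of $B-N$ at time $N<B$ locks the vote with budget $B-1$ under every priority. Thus $T\ge\tau_{B-1}$. ∎

## C The Safe Stopping-Time Law: Proofs

### C.1 An Exponential Tilt

Let $p,j,x,y$ be as in (1), and write $M=M(p)$ and $J=J(p)$. Fix an answer $b$ with $p_b=y$, and put $\delta=\log(x/y)$. Define
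$$\lambda=-\frac{\delta}{j+1}\ \text{ on }M,\qquad \lambda(b)=\frac{j\delta}{j+1},\qquad \lambda=0\ \text{ elsewhere}.$$
Then $\mathbb E_pe^\lambda=e^{-J}$, so $r=pe^{\lambda+J}$ is a law. It is constant on $M\cup\{b\}$ and smaller on all other answers. In particular, $\mathbb E_r\lambda=0$.

The bound $\lambda\ge-\delta/(j+1)$, and Hoeffding's lemma applied to $e^J=\mathbb E_re^{-\lambda}$, give
$$J\le\min\{\delta/(j+1),\ \delta^2/8\}. \tag{4}$$
For every law $q$,
$$\mathrm{KL}(q\|p)=J+\mathrm{KL}(q\|r)+\mathbb E_q\lambda . \tag{5}$$

There are at most $(n+1)^K$ count vectors $u$ of total $n$. The method of types (Cover and Thomas, 2006, §11.1) therefore gives, for any positive law $\pi$,
$$(n+1)^{-K}e^{-n\mathrm{KL}(u/n\|\pi)}\le\Pr\nolimits_\pi(V_n=u)\le e^{-n\mathrm{KL}(u/n\|\pi)}. \tag{6}$$

Finally, suppose $q$ has unique mode $w$, and $\pi_w\le\pi_a$ for another answer $a$. Then $\|q-\pi\|_1\ge m$, and Pinsker's inequality gives
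$$\mathrm{KL}(q\|\pi)\ge m^2/2. \tag{7}$$

### C.2 The Lower Bound

**Lemma C.1 (Constraints at tied laws).** *For a $B$-safe rule and a positive law $p$ with $M=M(p)\ne\mathcal U$, we have $\Pr_p(Y\notin M)\le Ke^{-BJ(p)}$.*

*Proof.* Fix $a\in M$. The function $\pi\mapsto\Pr_\pi(Y\ne a)$ is a countable sum of nonnegative monomials, so it is lower semicontinuous. The function $\pi\mapsto\Pr_\pi(W_B\ne a)$ is continuous. Approaching $p$ through laws with unique mode $a$ gives $\Pr_p(Y=a)\ge\Pr_p(W_B=a)$. Summing over $a\in M$ yields $\Pr_p(Y\notin M)\le\Pr_p(W_B\notin M)$.

For an answer $c\notin M$, define $\lambda_c$ like $\lambda$, with its positive value placed at $c$. Since $p_c\le y$, we have $\mathbb E_pe^{\lambda_c}\le e^{-J}$. If $W_B=c$, then $\sum_{i\le B}\lambda_c(Z_i)\ge0$. Markov's inequality and a union bound finish the proof. ∎

*Proof of Theorem 3.2(i).* Let $w$ be the mode of $q$. Choose an alternative $p$ with $tD<J$, where $D=\mathrm{KL}(q\|p)$ and $J=J(p)$. Put
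$$n=\lfloor tB\rfloor,\qquad X=\sum_{i\le n}\log\frac{q_{Z_i}}{p_{Z_i}},\qquad \gamma=\frac{B(tD+J)}2 .$$
The event $\{T\le n,Y=w\}$ depends only on the first $n$ calls and the rule's own randomness. A change of measure gives
$$\Pr\nolimits_q(T\le n)\le\Pr\nolimits_q(Y\ne w)+\Pr\nolimits_q(X>\gamma)+e^\gamma\Pr\nolimits_p(Y=w).$$

By safety and Hoeffding's inequality, the first term is at most $Ke^{-Bm^2/2}$. The second is exponentially small in $B$, because $X$ has bounded iid summands under $q$ and mean at most $tBD$. By Lemma C.1, the third is at most $Ke^{-B(J-tD)/2}$. None of these bounds depends on the rule. ∎

### C.3 The Gain from One Call

**Lemma C.2 (One-call gain).** *For every law $p$ and answer $a$,*
$$\Pr\nolimits_p(W_{B+1}=a)-\Pr\nolimits_p(W_B=a)=\mathbb E_p\Bigl[\frac{\mathbf 1\{a\in S_B\}}{|S_B|}\sum_{b\in S_B}(p_a-p_b)\Bigr].$$

*Proof.* Put $W'=Z_{B+1}$ if $Z_{B+1}\in S_B$, and $W'=W_B$ otherwise. Then $W'\in S_{B+1}$. Given $V_{B+1}$, the joint law of the calls and the priority is invariant under relabelings within $S_{B+1}$. Hence $W'$ is conditionally uniform on that set and has the law of $W_{B+1}$.

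Given $V_B$ with $a\in S_B$, the events $W'=a$ and $W_B=a$ have probabilities $p_a+(1-p(S_B))/|S_B|$ and $1/|S_B|$. If $a\notin S_B$, both have probability zero. Subtract and average. ∎

**Lemma C.3 (Probability of a tie).** *In the setting of Appendix C.1, let $a\in M$, let $c\notin\{a,b\}$ be an answer, and let $0<\beta\le\min(p_b,p_c)$. If $B\ge K+3$, then*
$$\Pr\nolimits_p(a,b\in S_B)\ge(B+1)^{-K}(\beta/e)^{K+2}e^{-BJ}.$$

*Proof.* Let $u=\lfloor(B-2)r\rfloor$ coordinatewise, let $n$ be its total, and put $d=B-n$. Then $2\le d\le K+2$. The vector $u$ is constant on $M\cup\{b\}$, and no answer has a larger count. Thus $\sum_su(s)\lambda(s)=0$, and
$$\Pr\nolimits_p(V_n=u)=e^{-nJ}\Pr\nolimits_r(V_n=u)\ge e^{-BJ}(B+1)^{-K}e^{-d}.$$
Here we used (6) and $n\mathrm{KL}(u/n\|r)\le n\log(B/n)\le d$.

Append $\lfloor d/2\rfloor\ge1$ votes for each of $a$ and $b$, and one vote for $c$ if $d$ is odd. This continuation has probability at least $\beta^d$ and leaves both $a$ and $b$ in $S_B$. ∎

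### C.4 Exact Safety

*Proof of Theorem 3.2(ii).* The rule is bounded, so its output probabilities are continuous in the law. It suffices to treat a positive law $p$ with unique mode $a$. Let $G\ge0$ be the gain in Lemma C.2. We must show that
$$L:=\Pr\nolimits_p(W_{B+1}=a)-\Pr\nolimits_p(Y=a)\le G.$$

*Cancellation.* We have
$$L=\sum_{w\ne a}\bigl[\Pr\nolimits_p(Y=w,W_{B+1}=a)-\Pr\nolimits_p(Y=a,W_{B+1}=w)\bigr].$$
Swapping $a$ and $w$ in the calls and the priority is a bijection from the first event to the second. It multiplies the probability of each outcome by
$$(p_w/p_a)^{V_{B+1}(a)-V_{B+1}(w)}\ge1-(B+1)\frac{p_a-p_w}{p_a}.$$
Moreover, $Y\ne W_{B+1}$ requires stopping at a trigger. Consequently,
$$L\le\sum_vL_v,\qquad L_v=(B+1)\frac{p_a-p_w}{p_a}\Pr\nolimits_p(V_N=v).$$
The sum runs over triggers $v$ whose leader $w$ differs from $a$, and $N$ denotes the total of $v$. There are at most $(B+1)^{K+1}$ such vectors. It is therefore enough to prove, for each of them, that
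$$(B+1)^{K+1}L_v\le G. \tag{8}$$

Fix one, with empirical law $\hat q=v/N$, and put $\Lambda=\log(B+1)$. Its existence forces $K\ge3$. Since $\hat q_3\le1/3$, condition (3) also forces $B\ge30K\log2\ge K+3$. Hence $\Lambda\ge\log(K+1)\ge1$.

*Passing to a tied law.* Put $g=p_a-p_w>0$ and
$$M=\{c\in\mathcal U:p_c>p_a-g/B\}.$$
Then $a\in M$ and $w\notin M$. Let $b$ be a most probable answer outside $M$, so that $p_b\ge p_w$ and $p_a-p_b\ge g/B$.

Obtain $p'$ from $p$ by replacing the probabilities in $M$ with their average. Then $M(p')=M$, so $p'$ is an alternative to $\hat q$. On $M$, both laws take values in $[(1-1/B)p_a,p_a]$. Their probabilities for any event involving at most $B$ calls thus differ by a factor of at most $(1-1/B)^{-B}\le4$.

Write $D=\mathrm{KL}(\hat q\|p')$ and $J=J(p')$. Equations (7), (2) and (3) give
$$D\ge\frac{\hat m^2}2,\qquad ND-BJ\ge\frac{10K\Lambda D}{\hat q_3\hat m^2}. \tag{9}$$

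Among the three most frequent answers in $v$, choose $c\notin\{a,b\}$. Put $\beta=\min(p'_w,p'_c)$. Both $w$ and $c$ have empirical frequency at least $\hat q_3$. With $H$ denoting entropy, it follows that
$$\hat q_3\log\frac1\beta\le\sum_s\hat q_s\log\frac1{p'_s}=D+H(\hat q)\le D+\Lambda . \tag{10}$$

*Comparing loss and gain.* Since $p_a\ge\beta$, equation (6) gives
$$L_v\le4(B+1)\,g\,\beta^{-1}e^{-ND}.$$
Every term in Lemma C.2 is nonnegative. Keep only the term for $b$, and apply Lemma C.3 to $p'$:
$$G\ge\frac{g}{KB}\Pr\nolimits_p(a,b\in S_B)\ge\frac{g}{4KB}(B+1)^{-K}(\beta/e)^{K+2}e^{-BJ}.$$
The factor $g$ cancels in the ratio, leaving
$$\log\frac{(B+1)^{K+1}L_v}{G}\le\bigl[\log(16K)+(2K+3)\Lambda+K+2\bigr]+(K+3)\log\frac1\beta-(ND-BJ).$$

The bracket is at most $(3K+8)\Lambda\le2K\Lambda/\hat q_3$. By (10), the next term is at most $2K(D+\Lambda)/\hat q_3$. Using $\Lambda\ge1$, $\hat m\le1$ and $1\le2D/\hat m^2$, their sum is at most
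$$\frac{2KD+4K\Lambda}{\hat q_3}\le\frac{10K\Lambda D}{\hat q_3\hat m^2}.$$
Together with (9), this proves (8). ∎

### C.5 The Limiting Time

*Proof of Theorem 3.2(iii).* Parts (i) and (ii), with the Borel–Cantelli lemma, give $\liminf T_B^\star/B\ge1/(1+m^\star(q))$ almost surely.

If $q_3=0$, then $m^\star(q)=m$ by Theorem 4.1(i), whose proof does not use the present theorem. The upper bound then follows from $T_B^\star\le\tau_{B+1}$.

Suppose $q_3>0$. We first check that $m^\star$ is lower semicontinuous at $q$. Fix $\varepsilon>0$. Every $q'$ close enough to $q$ has the same unique mode, satisfies $q'\ge(1-\varepsilon)q$ coordinatewise, and has $H(q')\le H(q)+\varepsilon$. For every alternative $p$,
$$\begin{aligned}\mathrm{KL}(q'\|p)&\ge(1-\varepsilon)\mathrm{KL}(q\|p)-\varepsilon(1+H(q))\\&\ge\Bigl(1-\varepsilon-\frac{2\varepsilon(1+H(q))}{m^2}\Bigr)\mathrm{KL}(q\|p),\end{aligned}$$
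where the second step uses (7). The factor is independent of $p$, which proves lower semicontinuity.

Now fix $1/(1+m^\star(q))<t<1$ and take $N=\lceil tB\rceil$. Almost surely $V_N/N\to q$, so the correction in (3) is $O(\log B)$. Hence $V_N$ is a trigger for all large $B$, and $\limsup T_B^\star/B\le t$. Let $t$ decrease to $1/(1+m^\star(q))$. Convergence in expectation follows from $T_B^\star\le B+1$. ∎

## D The Effective Margin: Proofs

Label the answers in decreasing order of $q$, so that the mode is $w=1$.

For lower bounds on $m^\star$, it suffices to consider alternatives with $p_w=y$. Indeed, swapping $p_w$ with the largest nonmodal answer probability preserves $M(p)$ and $J(p)$, and cannot increase $\mathrm{KL}(q\|p)$. We therefore take $b=w$ in Appendix C.1.

Write $R(p)=\mathrm{KL}(q\|p)/J-1$. By (5) and (4),
$$R(p)=\frac{\mathrm{KL}(q\|r)+\mathbb E_q\lambda}{J},\qquad \mathbb E_q\lambda=\frac{\delta}{j+1}\sum_{a\in M}(q_1-q_a)\ge\frac{\delta m_j}{j+1}\ge m_jJ. \tag{11}$$

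### D.1 Proof of Theorem 4.1(i)

*Lower bound.* If $j\ge2$, equation (11) gives $R(p)\ge2m$. If $q_3=0$, it gives $R(p)\ge m$. Both suffice.

Otherwise $j=1$, and some answer $c\notin M\cup\{w\}$ has $q_c\ge q_3$. We have $r_c\le e^{-\delta/2}\le e^{-J}$. Merging all symbols other than $c$ gives $\mathrm{KL}(q\|r)\ge q_3J-\log2$. Also $\mathrm{KL}(q\|r)\ge m^2/2$ by (7). Therefore
$$q_3J\le\Bigl(1+\frac{2\log2}{m^2}\Bigr)\mathrm{KL}(q\|r)\le\frac3{m^2}\mathrm{KL}(q\|r),$$
and (11) gives $R(p)\ge m+q_3m^2/3$.

*Upper bound.* Fix $j<K$ and put $M=\{2,\ldots,j+1\}$. Give each answer outside $M$ probability $\varepsilon^{j+1}$, give $\bot$ probability $\varepsilon$, and split the rest equally over $M$. As $\varepsilon\to0$, we have $e^{-J}=\Theta(\varepsilon)$. Hence
$$\frac{\mathrm{KL}(q\|p)}{J}\longrightarrow(j+1)\Bigl(q_1+\sum_{i>j+1}q_i\Bigr)+q_\bot=1+m_j+j\sum_{i>j+1}q_i .$$
For $j=1$, the resulting bound on $m^\star$ is at most $1$, and it equals $m$ when $q_3=0$. ∎

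### D.2 Proof of Theorem 4.1(ii)

*Lower bound.* We show that an alternative with $j$ modes satisfies
$$R(p)\ge\rho_j/(4K^2). \tag{12}$$
For $j=K-1$, equation (11) gives $R(p)\ge g_K=\rho_{K-1}$.

Let $j\le K-2$, and put $g=g_{j+2}$ and $h=6Kg$. Note that $m_j\ge\rho_jg$. If $h>1$, then $R(p)\ge m_j\ge\rho_j/(6K)$. If $\delta\le4h$, then $J\le3Kg\delta$ by (4), while $\mathbb E_q\lambda\ge\delta\rho_jg/K$. Thus $R(p)\ge\rho_j/(3K^2)$.

It remains to treat $h\le1$ and $\delta>4h$. Choose $c\le j+2$ outside $M\cup\{1\}$, so that $q_1-q_c\le g$. Put $\ell=\log(r_1/r_c)\ge\delta/2>2h$. Condition both laws on $\{1,c\}$. The chain rule, with binary entropy bounded by $\log2$, gives
$$\mathrm{KL}(q\|r)\ge(q_1+q_c)\log\cosh\frac\ell2-(q_1-q_c)\frac\ell2\ge\frac1K\log\cosh\frac\ell2-\frac{g\ell}2 .$$

We use the inequality $\log\cosh s\ge(s/3)\min(s,1)$ twice. Since $\ell/2>h$ and $h\le1$, it gives $\log\cosh(\ell/2)\ge Kg\ell$. Since (4) implies $J\le\min(\ell,\ell^2/2)$, it also gives $\log\cosh(\ell/2)\ge J/6$. Therefore
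$$\mathrm{KL}(q\|r)\ge\frac1{2K}\log\cosh\frac\ell2\ge\frac J{12K}.$$
As $K\ge3$ and $\rho_j\le1$, this proves (12).

*Upper bound.* We show that $m^\star\le9K^3\rho_j$ for each $j$. Part (i) gives $m^\star\le m_{K-1}\le K\rho_{K-1}$. It also gives $m^\star\le1$, which handles $\rho_j>1/2$.

Suppose then that $j\le K-2$ and $\rho_j\le1/2$. Put $g=g_{j+2}$ and $\mu=g/2$. Obtain $r$ by averaging $q$ over $\{1,\ldots,j+1\}$. The common value $\bar r$ satisfies $\bar r\ge1/K$ and $\bar r\ge q_{j+1}\ge q_{j+2}+\mu$.

Set $\lambda(1)=\mu$, set $\lambda=-\mu/j$ on $M=\{2,\ldots,j+1\}$, and set $\lambda=0$ elsewhere. Let $p\propto re^{-\lambda}$. Since $\bar re^{-\mu}>\bar r-\mu\ge q_{j+2}$, this law has modal set $M$ and most probable nonmodal answer $1$. Its tilt is $r$. It vanishes only where $q$ does, so small positive perturbations give $m^\star\le R(p)$.

Since $\mu\le1/2$,
$$J=\log\mathbb E_re^{-\lambda}\ge\log\bigl(1+\bar r(e^{-\mu}-1+\mu)\bigr)\ge\log\Bigl(1+\frac{\mu^2}{3K}\Bigr)\ge\frac{g^2}{16K}.$$
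Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(q\|r)\le K^2g_{j+1}^2\le K^2\rho_jg^2/2$. Also $\mathbb E_q\lambda=\mu m_j/j\le\rho_jg^2/2$. By (11),
$$R(p)\le8K(K^2+1)\rho_j\le9K^3\rho_j .\qquad∎$$

### D.3 Proof of Proposition 4.2

*(i)* Here $\rho_j=1$ for $j\le K-2$. By (12), alternatives with at most $K-2$ modes have $R(p)\ge1/(4K^2)>(K-1)m$. Those with $K-1$ modes have $R(p)\ge m_{K-1}=(K-1)m$ by (11). Theorem 4.1(i) supplies the matching upper bound.

*(ii)* Theorem 4.1(i) gives $m^\star\le1/2$, and (11) gives $R(p)\ge1/2$ when $j=2$.

For $j=1$, write the probabilities of the mode of $p$, of $w$, of the third answer, and of $\bot$ as $x(1,t^2,s^2,h)$, with $0<s\le t<1$. Then
$$e^{-2\mathrm{KL}(q\|p)}=8x^2t^2s,\qquad e^{-J}=x(2t+s^2+h).$$
The inequality $R(p)\ge1/2$ is therefore equivalent to
$$8t^2s(1+t^2+s^2+h)\le(2t+s^2+h)^3 .$$
The right side grows in $h$ at rate at least $12t^2$, and the left side at rate at most $8t^2$. It suffices to take $h=0$. The right side minus the left side, divided by $t^2$, is then at least
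$$8t+12s^2+6s^4-8s-8ts-8s^3=8(t-s)(1-s)+s^2(4-8s+6s^2)>0 .\qquad∎$$
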